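\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The exact relative residual error tolerance in Kantorovich's theorem on the inexact Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition, on the relative residual error
tolerance and on the error in the starting point, for the inexact Newton method
to converge for all operators between Banach spaces with a given power series
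majorant. This covers the hypotheses of Kantorovich and of Smale. The condition
comes with error bounds which a single operator attains simultaneously at every
iteration. For an arbitrary majorant function the condition is sufficient, and
it always allows a strictly larger tolerance than the theorem of Ferreira and
Svaiter.
\end{abstract}

\section*{Introduction}

Consider the equation
\[
F(x)=0,
\]
where $F$ is a continuously differentiable operator between Banach spaces. The
inexact Newton method \cite{DES} accepts any step which solves the linearized
equation up to a relative residual $\theta$. Close to a regular zero every
$\theta<1$ gives convergence. In the semi-local setting of Kantorovich
\cite{KA} and Smale \cite{Smale} no zero is known in advance, and $\theta$ has
to be chosen from data at a point $x_0$. These data are conveniently encoded in
a scalar majorant function $f$, see \cite{FS09}.

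Ferreira and Svaiter \cite{FS} found an explicit number $\Theta_\rho$,
depending on $f$, such that the method converges whenever
$\theta\leq\Theta_\rho$ and the starting point is within a small distance
$\rho$ of $x_0$. Other semi-local criteria are due to Moret \cite{Moret}, Guo
\cite{Guo}, Shen and Li \cite{ShenLi}, and Argyros and Ren \cite{AR}. Later
refinements use additional information on $F$, namely a center-majorant
function \cite{AHM} or a restricted domain \cite{AG}, and absolute errors are
treated in \cite{RGN}. All these conditions are sufficient ones. Optimal error
bounds for the exact method are classical \cite{GT}, but as far as we know
neither the largest possible tolerance nor the best possible error bounds have
been determined for the inexact method.

We determine both. From $f$ and $\rho$ we define, by a scalar recursion, a
number $\Theta^*_\rho$, and we prove convergence for $\theta<\Theta^*_\rho$.
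For every majorant function and every $\rho$ allowed in \cite{FS} we have
$\Theta^*_\rho>\Theta_\rho$. If $f''$ is a power series with non-negative
coefficients, as it is in the theories of Kantorovich and Smale, then the method
can fail for every $\theta\geq\Theta^*_\rho$, and below this value our error
bounds are attained. So in these cases no criterion based on the same data can
do better. The gain is substantial. For instance, with $\theta=1/2$ the theorem
of \cite{FS} requires Kantorovich's parameter to be at most $1/18$, whereas the
true limit lies between $0.25$ and $0.26$. Optimality is meant over all Banach
spaces. We do not claim it for Hilbert spaces, or for majorants which are not
power series of the above kind.

The majorant framework is that of \cite{FS09,FS}. The analysis in \cite{FS}
locates the iterates by adding the lengths of the steps, and so it pays for each
error twice: when it is made and when it is corrected. We measure instead the
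distance to the exact Newton iterates. Such a comparison is an old device in the
study of rounding errors, see for example \cite{Lancaster}. What is new is a
form of it in which nothing is lost, and the operator on $\ell^1$ which proves
this. The construction of that operator starts from the connection between exact
Newton iterates and Strahler numbers of trees found by Esparza, Kiefer and
Luttenberger \cite{EKL}, see also \cite{ELS}.

Section~\ref{sec:def} fixes the notation and recalls the two known results that
we use. The main theorem is stated in Section~\ref{sec:main}.
Section~\ref{sec:basic} contains the estimates on the operator, and
Section~\ref{sec:iter} studies the scalar recursion. Convergence is proved in
Section~\ref{sec:conv} and optimality in Section~\ref{sec:opt}.
Section~\ref{sec:special} treats the conditions of Smale and Kantorovich, and
computes the asymptotic behavior of the exact tolerance near the critical case.

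\section{Definitions and auxiliary results}\label{sec:def}

We write $B(x,r)$ and $B[x,r]$ for the open and the closed ball. Throughout,
$0<R<\infty$ and $f:[0,R)\to\mathbb R$ is a continuously differentiable function
satisfying the conditions of \cite{FS}:
\begin{itemize}
\item[{\bf h1)}] $f(0)>0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing;
\item[{\bf h3)}] $f$ takes a negative value.
\end{itemize}
Put
\[
\beta:=\sup(-f),\quad t_*:=\min f^{-1}(\{0\}),\quad
\bar t:=\sup\{t:f'(t)<0\},\quad \bar\tau:=\sup\{t:f(t)<0\}.
\]
Then $0<t_*<\bar t\leq\bar\tau\leq R$ and $0<\beta<\bar t$, see
\cite[Proposition 2.3]{FS}. We denote by $f''$ the right derivative of $f'$,
which is non-negative and non-decreasing. The linearization error
$e_f(v,t):=f(v)-f(t)-f'(t)(v-t)$ satisfies, for $t,s\geq0$ with $t+s<R$,
\begin{equation}\label{eq:int}
e_f(t+s,t)=\int_0^s(s-u)f''(t+u)\,du,\qquad
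e_f(t,t+s)=\int_0^s u\,f''(t+u)\,du.
\end{equation}
These two quantities, and also $f'(t+s)-f'(t)$, are non-decreasing in $t$ and in
$s$.

\begin{definition}
Let $\X,\Y$ be Banach spaces and let $F:B(x_0,R)\subset\X\to\Y$ be continuously
differentiable, with $F'(x_0)$ non-singular. We say that $f$ is a
\emph{majorant for $F$ at $x_0$} if $\norm{F'(x_0)^{-1}F(x_0)}\leq f(0)$ and
\begin{equation}\label{eq:MC}
\norm{F'(x_0)^{-1}[F'(y)-F'(x)]}\leq f'(\norm{x-x_0}+\norm{y-x})-f'(\norm{x-x_0})
\end{equation}
whenever $\norm{x-x_0}+\norm{y-x}<R$.
\end{definition}

The first result we need is Kantorovich's theorem on the exact method, in the
form given in \cite{FS09}.

\begin{proposition}\label{pr:K}
The sequence
\[
t_0:=0,\qquad t_{k+1}:=t_k+h_k,\qquad h_k:=-f(t_k)/f'(t_k),
\]
increases strictly to $t_*$, and $t_*-t_{k+1}\leq(t_*-t_k)/2$. If $f$ is a
majorant for $F$ at $x_0$, then the sequence $x_{k+1}:=x_k-F'(x_k)^{-1}F(x_k)$
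is well defined, satisfies $\norm{x_{k+1}-x_k}\leq h_k$, and converges to a
point $x_*\in B[x_0,t_*]$ which is the only zero of $F$ in $B(x_0,\bar\tau)$.
\end{proposition}

The symbols $t_k$, $h_k$, $x_k$ and $x_*$ keep this meaning in the whole paper.
For $0\leq\rho<\beta/2$, the tolerance of Ferreira and Svaiter is
\[
\Theta_\rho:=\frac{\kappa_\rho}{2-\kappa_\rho},\qquad
\kappa_\rho:=\sup_{\rho<t<R}\frac{-(f(t)+2\rho)}{|f'(\rho)|(t-\rho)}.
\]
The second result is the scalar part of their analysis. It will be used only to
compare the two tolerances.

\begin{proposition}\label{pr:FS}
Let $0\leq\rho<\beta/2$ and $0\leq\theta\leq\Theta_\rho$. The sequences given by
$T_0:=\rho$, $W_0:=f(\rho)+2\rho$ and
\[
T_{k+1}:=T_k+\frac{(1+\theta)W_k}{|f'(T_k)|},\qquad
W_{k+1}:=\theta W_k+e_f(T_{k+1},T_k)
\]
are well defined, with $T_k<\bar t$ and $0<W_k\leq((1+\theta^2)/2)^kW_0$.
\end{proposition}

\begin{proof}
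This is \cite[Lemma 4.2]{FS} for the function
$g(t)=[f(t+\rho)+2\rho]/|f'(\rho)|$, which satisfies {\bf h1}--{\bf h3}. If
$(t,\varepsilon)$ is the $k$-th iterate of $(0,0)$ under the map $n_\theta$ of
that lemma, then $T_k=t+\rho$ and $W_k=|f'(\rho)|(g(t)+\varepsilon)$.
\end{proof}

\section{The inexact Newton method with optimal tolerance}\label{sec:main}

We study the same method as \cite{FS}. A \emph{run with tolerance $\theta$} is a
finite or infinite sequence $z_0,z_1,\dots$ such that
\begin{equation}\label{eq:run}
z_{k+1}=z_k+S_k,\qquad
\norm{F'(z_0)^{-1}[F(z_k)+F'(z_k)S_k]}\leq\theta\norm{F'(z_0)^{-1}F(z_k)}.
\end{equation}
The method is \emph{well defined} if, at each iterate of each run, a step $S_k$
as in \eqref{eq:run} exists and every such step ends in the domain of $F$.

Given $0\leq\rho<\bar t$ and $\theta\geq0$, set
\[
m:=|f'(\rho)|,\qquad \mu:=\frac{2-m}{m},\qquad \mu_0:=1,\qquad
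\mu_k:=\mu\quad(k\geq1).
\]
Thus $\mu\geq1$, and $m=\mu=1$ when $\rho=0$. Starting from
\[
d_0:=\rho,\qquad w_0:=2f(0)-f(\rho),
\]
define
\begin{equation}\label{eq:rec}
d_{k+1}:=\frac{\mu_k\theta w_k+\Gamma_k(h_k)}{|f'(\tau_k)|},\qquad
w_{k+1}:=\theta w_k+\Gamma_k(h_k+d_{k+1})+e_f(\tau_{k+1},t_k),
\end{equation}
where
\[
\tau_k:=t_k+d_k,\qquad \Gamma_k(s):=e_f(t_k,\tau_k)+s\,[f'(\tau_k)-f'(t_k)].
\]
The recursion \emph{stops} at the first index $k$, if there is one, with
$\tau_k\geq\bar t$; in that case $w_k$ is not computed. We also write
$s_k:=d_k+h_k+d_{k+1}$.

\begin{definition}
The pair $(\rho,\theta)$ is \emph{admissible} if the recursion never stops and
$w_k\to0$.
\end{definition}

\begin{theorem}\label{th:main}
Let $f$ satisfy {\bf h1}--{\bf h3} and let $0\leq\rho<\bar t$. There is a number
$\Theta^*_\rho\in[0,1]$ such that $(\rho,\theta)$ is admissible if and only if
$0\leq\theta<\Theta^*_\rho$. It has the following properties.
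\begin{itemize}
\item[i)] Let $f$ be a majorant for $F$ at $x_0$, let $z_0\in B[x_0,\rho]$ and
$0\leq\theta<\Theta^*_\rho$. Then the method \eqref{eq:run} is well defined.
Every infinite run stays in $B(x_0,\bar t)$, converges to $x_*$ and satisfies,
for $k=0,1,\dots$,
\begin{equation}\label{eq:bounds}
\begin{aligned}
\norm{F'(z_0)^{-1}F(z_k)}&\leq w_k/m,&\qquad \norm{z_k-x_*}&\leq t_*-t_k+d_k,\\
\norm{z_k-x_0}&\leq\tau_k,& \norm{z_{k+1}-z_k}&\leq s_k.
\end{aligned}
\end{equation}
In the equivalent norm $\norm{v}_*:=\norm{F'(z_0)^{-1}F'(x_*)v}$ the convergence
is $Q$-linear:
\begin{equation}\label{eq:Q}
\norm{z_{k+1}-x_*}_*\leq(\theta+o(1))\norm{z_k-x_*}_*.
\end{equation}
\item[ii)] If $\rho<\beta/2$, then $\Theta^*_\rho>\Theta_\rho$. Moreover, for
$\theta\leq\Theta_\rho$,
\[
w_k\leq\left(\frac{1+\theta^2}{2}\right)^k[f(\rho)+2\rho],\qquad k=0,1,\dots
\]
\item[iii)] Suppose, in addition, that
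\begin{itemize}
\item[{\bf p)}] $f(t)=f(0)-t+\sum_{n\geq2}a_nt^n$ on $[0,R)$, with all
$a_n\geq0$.
\end{itemize}
Then there is an analytic operator $F:B(0,R)\subset\ell^1\to\ell^1$, depending
only on $f$ and having $f$ as a majorant at $x_0=0$, with the following
properties. If $\theta<\Theta^*_\rho$, some run starting in $B[0,\rho]$ gives
equality in all four estimates \eqref{eq:bounds} for all $k$. If
$\theta\geq\Theta^*_\rho$, then for some $z_0\in B[0,\rho]$ the method is not
well defined or has an infinite run which does not converge.
\end{itemize}
\end{theorem}

\begin{remark}
Under {\bf p}, the inequality $\theta<\Theta^*_\rho$ is therefore necessary and
sufficient for the method to be well defined and convergent for all operators
with majorant $f$ and all $z_0\in B[x_0,\rho]$. For $\theta\neq\Theta^*_\rho$ it
is decided by finitely many steps of \eqref{eq:rec}: below the threshold the
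test of Lemma~\ref{lm:test} is eventually passed, and above it the recursion
stops, by Proposition~\ref{pr:thr}.
\end{remark}

\section{Basic results}\label{sec:basic}

In this section $f$ is a majorant for $F$ at $x_0$. We write
\[
G:=F'(x_0)^{-1}F,\qquad E(y,x):=G(y)-G(x)-G'(x)(y-x).
\]
Except for the bound on $E(x,y)$, the next lemma is contained in
\cite[Section 3]{FS}.

\begin{lemma}\label{lm:est}
If $\norm{x-x_0}\leq t$, $\norm{y-x}\leq s$ and $t+s<R$, then
\begin{gather*}
\norm{G'(y)-G'(x)}\leq f'(t+s)-f'(t),\\
\norm{E(y,x)}\leq e_f(t+s,t),\qquad \norm{E(x,y)}\leq e_f(t,t+s).
\end{gather*}
Moreover $\norm{G'(x)}\leq2+f'(t)$. If $t<\bar t$, then $G'(x)$ is non-singular
and $\norm{G'(x)^{-1}}\leq1/|f'(t)|$.
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:MC} and the monotonicity of its
right-hand side. Let $y_u:=x+u(y-x)$. Then
\[
E(y,x)=\int_0^1[G'(y_u)-G'(x)](y-x)\,du,\quad
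E(x,y)=\int_0^1[G'(y)-G'(y_u)](y-x)\,du.
\]
By the first inequality, the integrands have norms at most $[f'(t+us)-f'(t)]s$
and $[f'(t+s)-f'(t+us)]s$. Integration gives the two bounds on $E$. The last
assertions follow from $\norm{G'(x)-I}\leq1+f'(t)$ and Banach's lemma.
\end{proof}

The next lemma compares an arbitrary step from $z$ with the exact step from $x$.

\begin{lemma}\label{lm:id}
Let $x,z\in B(x_0,R)$ and $x_+,z_+\in\X$, with $G(x)+G'(x)(x_+-x)=0$. Put
\[
r:=G(z)+G'(z)(z_+-z),\qquad H(v):=E(x,z)-[G'(z)-G'(x)]v.
\]
Then
\begin{equation}\label{eq:id1}
G'(z)(z_+-x_+)=r+H(x_+-x)
\end{equation}
and, if $z_+\in B(x_0,R)$,
\begin{equation}\label{eq:id2}
G(z_+)=r+H(z_+-x)+E(z_+,x).
\end{equation}
\end{lemma}

\begin{proof}
The vector $H(v)$ is the difference of two linearizations of $G$ evaluated at
$x+v$:
\[
H(v)=[G(x)+G'(x)v]-[G(z)+G'(z)(x+v-z)].
\]
For $v=x_+-x$ the first bracket vanishes, which gives \eqref{eq:id1}. For
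$v=z_+-x$ the brackets are $G(z_+)-E(z_+,x)$ and $r$, which gives
\eqref{eq:id2}.
\end{proof}

Given $z_0\in B[x_0,\rho]$ and further points $z_k$, let $r_k$ and $H_k$ be the
objects of Lemma~\ref{lm:id} for $(x,x_+,z,z_+)=(x_k,x_{k+1},z_k,z_{k+1})$. Put
\[
A:=G'(z_0),\qquad q_k:=A^{-1}r_k.
\]
By Lemma~\ref{lm:est}, $\norm{A}\leq2-m$ and $\norm{A^{-1}}\leq1/m$. Since
$F'(z_0)^{-1}F=A^{-1}G$, condition \eqref{eq:run} reads
$\norm{q_k}\leq\theta\norm{A^{-1}G(z_k)}$. Finally, the definitions of $E$ and
$e_f$ give
\begin{equation}\label{eq:id0}
A^{-1}G(z_0)=z_0-x_0+A^{-1}[G(x_0)-E(x_0,z_0)],\qquad
\frac{w_0}{m}=\rho+\frac{f(0)+e_f(0,\rho)}{m}.
\end{equation}

\section{The majorizing iteration}\label{sec:iter}

This section concerns only the recursion \eqref{eq:rec}. By \eqref{eq:int},
\begin{equation}\label{eq:Gamma}
\Gamma_k(s)=\int_0^{d_k}(s+u)f''(t_k+u)\,du.
\end{equation}
Since $\mu$ and $w_0$ increase with $\rho$, induction shows that $d_k$ and $w_k$
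are continuous and non-decreasing in $\rho$ and $\theta$ wherever they are
defined. In particular, decreasing $\rho$ or $\theta$ cannot make the recursion
stop earlier. For $\rho=\theta=0$ we have $d_k=0$ and $w_k=f(t_k)$.

\begin{lemma}\label{lm:scalar}
Suppose that $\tau_0,\dots,\tau_k<\bar t$.
\begin{enumerate}
\item If $k\geq1$, then
$w_k+(\mu_{k-1}-1)\theta w_{k-1}=f(\tau_k)+2|f'(t_{k-1})|d_k$.
\item $s_k\leq\mu_k(1+\theta)w_k/|f'(\tau_k)|$.
\item If $\tau_k+s_k<\bar t$, then $\tau_{k+1}=\tau_k+s_k-2d_k<\bar t$ and
\[
w_{k+1}\leq\theta w_k+e_f(\tau_k+s_k,\tau_k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j=k-1$. The definitions of $d_k$ and $h_j$ give
\[
\Gamma_j(h_j+d_k)=|f'(t_j)|d_k-\mu_j\theta w_j,\qquad
e_f(\tau_k,t_j)=f(\tau_k)+|f'(t_j)|d_k.
\]
Inserting these in the definition of $w_k$ proves item 1.

Expanding $\Gamma_k(h_k)$ and using $h_k|f'(t_k)|=f(t_k)$, we obtain
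\[
|f'(\tau_k)|s_k=\mu_k\theta w_k+2f(t_k)-f(\tau_k).
\]
So item 2 amounts to $2f(t_k)-f(\tau_k)\leq\mu_kw_k$. For $k=0$ this is an
equality. For $k\geq1$ we have $f(t_k)-f(\tau_k)\leq|f'(t_{k-1})|d_k$ and
$\theta w_{k-1}\leq w_k$. Hence, by item 1,
\[
2f(t_k)-f(\tau_k)\leq f(\tau_k)+2|f'(t_{k-1})|d_k\leq\mu_{k-1}w_k\leq\mu_kw_k.
\]

For item 3 write $t=t_k$, $d=d_k$ and $a=h_k+d_{k+1}$, so that $s_k=d+a$. The
formula for $\tau_{k+1}$ is immediate. By \eqref{eq:int} and \eqref{eq:Gamma},
\begin{align*}
w_{k+1}-\theta w_k&=\int_0^d(a+u)f''(t+u)\,du+\int_0^a(a-u)f''(t+u)\,du,\\
e_f(\tau_k+s_k,\tau_k)&=\int_0^d(a+u)f''(t+2d-u)\,du+\int_0^a(a-u)f''(t+2d+u)\,du.
\end{align*}
As $f''$ is non-decreasing, each integral in the first line is at most the one
below it.
\end{proof}

Admissibility can be recognized after finitely many steps.

\begin{lemma}\label{lm:test}
Fix $\lambda\in(t_*,\bar t)$ and put $\chi:=\mu(1+\theta)/|f'(\lambda)|$. The
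following are equivalent.
\begin{enumerate}
\item The pair $(\rho,\theta)$ is admissible.
\item The recursion never stops and $\inf_kw_k=0$.
\item For some $k$ we have $\tau_0,\dots,\tau_k<\bar t$ and
\begin{equation}\label{eq:test}
\nu:=\theta+\tfrac12f''(\lambda)\chi^2w_k<1,\qquad
\tau_k+\frac{\chi w_k}{1-\nu}<\lambda.
\end{equation}
\end{enumerate}
When they hold, $\theta<1$ and $d_k\to0$.
\end{lemma}

\begin{proof}
Clearly item 1 implies item 2. Assume item 2. From $w_k\geq\theta^kw_0$ and
$w_0>0$ we get $\theta<1$. For $k\geq1$,
\[
w_k\geq e_f(\tau_k,t_{k-1})\geq e_f(h_{k-1}+d_k,0)>e_f(d_k,0),
\]
and $e_f(\cdot,0)$ is strictly increasing and vanishes at $0$. Hence $w_k\to0$
along a subsequence, and along any such subsequence $d_k\to0$ and
$\tau_k\to t_*$. This gives item 3, and also the last assertion.

Assume item 3. We show by induction that, for $j\geq k$,
\[
w_j\leq\nu^{j-k}w_k,\qquad \tau_j+\chi w_j/(1-\nu)<\lambda.
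\]
If this holds for $j$, then $s_j\leq\chi w_j$ by Lemma~\ref{lm:scalar}, so
$\tau_j+s_j<\lambda$. The same lemma gives
$w_{j+1}\leq\theta w_j+\frac12f''(\lambda)\chi^2w_j^2\leq\nu w_j$. Therefore
\[
\tau_{j+1}+\frac{\chi w_{j+1}}{1-\nu}\leq\tau_j+\chi w_j+\frac{\chi\nu w_j}{1-\nu}
=\tau_j+\frac{\chi w_j}{1-\nu}<\lambda.
\]
This completes the induction and proves item 1.
\end{proof}

\begin{proposition}\label{pr:thr}
For each $\rho\in[0,\bar t)$, the set of $\theta\geq0$ for which $(\rho,\theta)$
is admissible has the form $[0,\Theta^*_\rho)$, with $0\leq\Theta^*_\rho\leq1$.
If $\theta>\Theta^*_\rho$, the recursion stops.
\end{proposition}

\begin{proof}
By monotonicity the set is an initial segment of $[0,\infty)$, possibly empty.
By Lemma~\ref{lm:test} it is contained in $[0,1)$. It is relatively open,
because item 3 of that lemma consists of finitely many strict inequalities
between continuous functions of $\theta$. This proves the first assertion.

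Suppose that $\theta>\hat\theta:=\Theta^*_\rho$ and that the recursion for
$\theta$ never stops. Then neither does the recursion for $\hat\theta$, whose
terms we mark with a hat. By Lemma~\ref{lm:test} and item 1 of
Lemma~\ref{lm:scalar}, there are $c,M>0$ with $c\leq w_k\leq M$ and $d_k\leq M$
for all $k$. Put $\delta:=(\theta-\hat\theta)c$, so that
$0<\delta\leq w_1\leq M$. Let $\alpha_k\in[0,1]$ be the least number with
$\hat d_k\leq\alpha_kd_k$ and $\hat w_k\leq\alpha_kw_k$.

The integrand in \eqref{eq:Gamma} is non-decreasing, so
$\hat\Gamma_k(s)\leq\alpha_k\Gamma_k(s)$ for $s\geq0$. Hence
\[
\hat d_{k+1}\leq\alpha_k\frac{\mu_k\hat\theta w_k+\Gamma_k(h_k)}{|f'(\tau_k)|}
\leq\alpha_k(d_{k+1}-\delta).
\]
The function $e_f(\cdot,t_k)$ is convex, increases to the right of $t_k$, and
equals $f(t_{k+1})$ at $t_{k+1}$. Thus
$e_f(\hat\tau_{k+1},t_k)\leq\alpha_ke_f(\tau_{k+1},t_k)+f(t_{k+1})$, and
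\[
\hat w_{k+1}\leq\alpha_k(w_{k+1}-\delta)+f(t_{k+1}).
\]
It follows that $\alpha_{k+1}\leq(1-\delta/M)\alpha_k+f(t_{k+1})/c$. Since
$f(t_k)\to0$, we get $\alpha_k\to0$ and $\hat w_k\to0$. So
$(\rho,\Theta^*_\rho)$ is admissible, which contradicts the first assertion.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

The existence of $\Theta^*_\rho$ was shown in Proposition~\ref{pr:thr}. We now
prove the two items of the main theorem which hold for every majorant.

\begin{proof}[Proof of Theorem~\ref{th:main}, item i]
We show by induction that every run satisfies
\begin{equation}\label{eq:ind}
\norm{z_k-x_k}\leq d_k,\qquad \norm{A^{-1}G(z_k)}\leq w_k/m.
\end{equation}
For $k=0$ this follows from \eqref{eq:id0} and Lemma~\ref{lm:est}.

Assume \eqref{eq:ind} for $k$. Since $\norm{x_k-x_0}\leq t_k$, we have
$\norm{z_k-x_0}\leq\tau_k<\bar t$. So $G'(z_k)$ is non-singular, and the exact
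Newton step satisfies \eqref{eq:run}. Let $S_k$ be any step satisfying
\eqref{eq:run}. Then $\norm{q_k}\leq\theta w_k/m$ and
\[
\norm{G'(z_k)^{-1}r_k}\leq\mu_k\theta w_k/|f'(\tau_k)|.
\]
Indeed, for $k=0$ the left-hand side is $\norm{q_0}$, and for $k\geq1$ we use
$\norm{r_k}\leq(2-m)\norm{q_k}$. Lemma~\ref{lm:est} also gives
$\norm{H_k(v)}\leq\Gamma_k(\norm{v})$. Now \eqref{eq:id1} yields
$\norm{z_{k+1}-x_{k+1}}\leq d_{k+1}$. In particular
$\norm{z_{k+1}-x_k}\leq h_k+d_{k+1}$ and
$\norm{z_{k+1}-x_0}\leq\tau_{k+1}<\bar t$. By \eqref{eq:id2} and
Lemma~\ref{lm:est},
\[
\norm{A^{-1}G(z_{k+1})}\leq\norm{q_k}
+\frac{\Gamma_k(h_k+d_{k+1})+e_f(\tau_{k+1},t_k)}{m}\leq\frac{w_{k+1}}{m}.
\]
This proves \eqref{eq:ind} and shows that the method is well defined. The bounds
\eqref{eq:bounds} follow from \eqref{eq:ind}, Proposition~\ref{pr:K} and the
triangle inequality. As $d_k\to0$, we have $z_k\to x_*$.

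The estimate \eqref{eq:Q} is obtained as in \cite{DES}. From $G(x_*)=0$ we get
$G'(z_k)(z_{k+1}-x_*)=Aq_k+E(x_*,z_k)$, and so
\[
\norm{z_{k+1}-x_*}_*\leq\norm{A^{-1}G'(x_*)G'(z_k)^{-1}A}
\left(\theta\norm{A^{-1}G(z_k)}+\norm{A^{-1}E(x_*,z_k)}\right).
\]
Since $G'$ is continuous and $G'(x_*)$ is non-singular, the first factor tends
to $1$ and the second is $(\theta+o(1))\norm{z_k-x_*}_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, item ii]
Let $\theta\leq\Theta_\rho$, and take $T_k$ and $W_k$ from
Proposition~\ref{pr:FS}. We claim that the recursion never stops and that
\begin{equation}\label{eq:cmp}
w_k\leq W_k\quad(k\geq0),\qquad \tau_0=T_0,\qquad
\tau_k+2\rho\leq T_k\quad(k\geq1).
\end{equation}
For $k=0$ this holds because $f(0)-f(\rho)\leq\rho$. Assume it up to the index
$k$. We first check that
\begin{equation}\label{eq:cmp2}
\mu_k|f'(T_k)|\leq|f'(\tau_k)|.
\end{equation}
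For $k=0$ this is an equality. For $k\geq1$, convexity of $f'$ gives
\[
f'(T_k)-f'(\tau_k)\geq2[f'(\rho)-f'(0)]=2(1-m).
\]
As $|f'(\tau_k)|\leq1$, it follows that $|f'(T_k)|\leq(2m-1)|f'(\tau_k)|$. Since
$\mu(2m-1)=1-2(1-m)^2/m\leq1$, we obtain \eqref{eq:cmp2}.

By \eqref{eq:cmp2} and item 2 of Lemma~\ref{lm:scalar}, $s_k\leq T_{k+1}-T_k$.
Hence $\tau_k+s_k\leq T_{k+1}<\bar t$, and item 3 of that lemma gives
\[
w_{k+1}\leq\theta W_k+e_f(T_{k+1},T_k)=W_{k+1}.
\]
Also $\tau_{k+1}+2\rho=\tau_k+2\rho-2d_k+s_k\leq T_k+s_k\leq T_{k+1}$, where for
$k=0$ we used $d_0=\rho$. This proves \eqref{eq:cmp}, and with it the bound on
$w_k$. In particular $(\rho,\Theta_\rho)$ is admissible, because
$\Theta_\rho<1$. So $\Theta_\rho<\Theta^*_\rho$.
\end{proof}

\section{Optimality}\label{sec:opt}

In this section we assume {\bf p}. Let $\X$ be the space $\ell^1$, with its unit
vectors labeled
\[
\bu_k\ (k\geq0),\qquad \bv_k\ (k\geq0),\qquad \bv'_k\ (k\geq2).
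\]
Put $U_k:=\{\bu_j:j<k\}$. Put $V_k:=\{\bv_k\}$ for $k=0,1$ and
$V_k:=\{\bv_k,\bv'_k\}$ for $k\geq2$. The $k$-th exact Newton step will point
along $\bu_k$, and $z_k-x_k$ will be supported on $V_k$.

To each unordered list of at least two unit vectors, repetitions allowed, we
assign a \emph{value} by the table below, where $k\geq0$. Lists which do not
appear in the table have value $0$.

\begin{center}
\begin{tabular}{cll}
\hline
rule & entries of the list & value\\
\hline
1 & $\bu_k$ once, the rest in $U_k$ & $\bu_k$\\
2 & $\bu_k$ at least twice, the rest in $U_k$ & $\bu_{k+1}$\\
3 & one in $V_{k+1}$, the rest in $U_k\cup V_k$ & $\bv_{k+1}$\\
4 & $\bu_k$ once, at least one in $V_k$, the rest in $U_k$ & $\bv_{k+1}$\\
5 & at least two in $V_k$, the rest in $U_k$ & $-\bv_{k+1}$\\
6 & one in $V_{k+1}$, $\bu_k$ at least once, the rest in $U_k$ & $-\bv_{k+1}$\\
7 & $\bu_{k+1}$ once, the rest equal to $\bv_0$ & $\bu_{k+1}$\\
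8 & $\bv_{k+2}$ once, the rest equal to $\bv_0$ & $\bv_{k+2}$\\
9 & $\bv'_{k+2}$ once, the rest equal to $\bv_0$ & $-\bv_{k+2}$\\
\hline
\end{tabular}
\end{center}

Rules 1 and 2 are the recursion which defines Strahler numbers, compare
\cite{EKL,ELS}. The other rules are chosen so that the errors never cancel.

No list is assigned two values. To see this, let $i$ be the largest index such
that $\bu_i$ is in the list, with $i=-1$ if there is none. Rules 1 and 2 exclude
each other, and only they apply to lists which meet no $V_j$. For the other
lists, let $j$ be the largest index such that the list meets $V_j$. Rule 7 has
$i>j$, rule 4 has $i=j$, and the remaining rules have $i<j$. Among these, only
rule 5 has more than one entry in $V_j$. Of the rest, rule 6 has $i=j-1$, while
rules 3, 8 and 9 have $i\leq j-2$. Rules 8 and 9 exclude each other, and they
have $j\geq2$ and an entry $\bv_0$, a combination which rule 3 does not allow.
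Within each rule, $k$ is determined by the list.

For $n\geq2$, let $M_n:\X^n\to\X$ be the symmetric $n$-linear map which sends
each list of $n$ unit vectors to its value. Since the norm is that of $\ell^1$,
we have $\norm{M_n}\leq1$. Define
\begin{equation}\label{eq:F}
F(x):=x-f(0)\bu_0-\sum_{n\geq2}a_nM_n(x^n),\qquad \norm{x}<R,
\end{equation}
where an exponent indicates a repeated argument. This operator is analytic and
$F'(0)=I$. So, taking $x_0=0$, we have $G=F$. For $\norm{x}+\norm{y}<R$, the
binomial formula gives
\begin{align}
v-F'(x)v&=\sum_{n\geq2}na_nM_n(x^{n-1},v),\label{eq:x1}\\
[F'(x)-F'(x+y)]v&=\sum_{n\geq2}na_n\sum_{j=1}^{n-1}\binom{n-1}{j}M_n(x^{n-1-j},y^j,v),\label{eq:x2}\\
-E(x+y,x)&=\sum_{n\geq2}a_n\sum_{j=2}^n\binom njM_n(x^{n-j},y^j),\label{eq:x3}\\
-E(x,x+y)&=\sum_{n\geq2}a_n\sum_{j=2}^n(j-1)\binom njM_n(x^{n-j},y^j).\label{eq:x4}
\end{align}
Taking norms in \eqref{eq:x2} shows that $f$ is a majorant for $F$ at $0$.

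We shall use these expansions in the following way. Let $x$, $y$, $v$ have
non-negative coordinates and norms $t$, $s$, $1$. Expand them in unit vectors.
Then the right-hand sides of \eqref{eq:x1}--\eqref{eq:x4} become combinations of
values of lists with non-negative coefficients, and the sums of the coefficients
are, respectively,
\[
1+f'(t),\qquad f'(t+s)-f'(t),\qquad e_f(t+s,t),\qquad e_f(t,t+s).
\]
So it suffices to identify which rules occur.

\begin{lemma}\label{lm:exact}
The exact Newton iterates of \eqref{eq:F} are $x_k=\sum_{j<k}h_j\bu_j$.
\end{lemma}

\begin{proof}
We prove this together with $F(x_k)=-f(t_k)\bu_k$. Both hold for $k=0$. Assume
them for $k$. By \eqref{eq:x1} and rule 1, $F'(x_k)\bu_k=-f'(t_k)\bu_k$, so the
Newton step is $h_k\bu_k$. By \eqref{eq:x3} and rule 2,
\[
F(x_{k+1})=E(x_{k+1},x_k)=-e_f(t_{k+1},t_k)\bu_{k+1}=-f(t_{k+1})\bu_{k+1}.\qedhere
\]
\end{proof}

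\begin{proposition}\label{pr:worst}
Let $0\leq\rho<\bar t$ and $\theta\geq0$. The operator \eqref{eq:F} has a run
with tolerance $\theta$, starting at $z_0=\rho\bv_0$, with the following
properties.
\begin{enumerate}
\item Whenever $d_k$ is defined, $z_k=x_k+y_k$, where $y_k$ is non-negative, is
supported on $V_k$ and has norm $d_k$.
\item Whenever $w_k$ is defined, $\norm{A^{-1}F(z_k)}=w_k/m$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first compute $A=F'(\rho\bv_0)$. By \eqref{eq:x1} and rules 3, 4, 7, 8 and 9,
\begin{equation}\label{eq:A}
\begin{gathered}
A\bu_j=m\bu_j,\qquad A\bv_j=m\bv_j\qquad(j\geq1),\\
A\bu_0=\bu_0-(1-m)\bv_1,\qquad A\bv'_j=\bv'_j+(1-m)\bv_j\qquad(j\geq2).
\end{gathered}
\end{equation}
By \eqref{eq:x4} and rule 5, $E(x_0,z_0)=e_f(0,\rho)\bv_1$. Hence \eqref{eq:id0}
gives
\[
A^{-1}F(z_0)=\rho\bv_0-f(0)\bu_0-\frac{(1-m)f(0)+e_f(0,\rho)}{m}\,\bv_1.
\]
This vector has norm $w_0/m$, so both items hold for $k=0$.

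Assume both items for an index $k$ with $\tau_k<\bar t$. Then $z_k$ is
non-negative, is supported on $U_k\cup V_k$ and has norm $\tau_k$. By
\eqref{eq:x4} and rule 5, $E(x_k,z_k)=e_f(t_k,\tau_k)\bv_{k+1}$. By
\eqref{eq:x2} and rules 3 and 4,
\[
[F'(x_k)-F'(z_k)]\be=[f'(\tau_k)-f'(t_k)]\bv_{k+1},\qquad
\be\in\{\bu_k\}\cup V_{k+1}.
\]
Therefore
\begin{equation}\label{eq:H}
H_k(v)=\Gamma_k(\norm{v})\bv_{k+1}\quad
\text{for non-negative $v$ supported on }\{\bu_k\}\cup V_{k+1}.
\end{equation}
Moreover, by \eqref{eq:x1} and rule 3,
\begin{equation}\label{eq:der}
F'(z_k)\be=\be-(1+f'(\tau_k))\bv_{k+1},\qquad \be\in V_{k+1}.
\end{equation}

Since $F'(z_k)$ is non-singular, we may define $z_{k+1}$ by prescribing $q_k$.
Take
\[
q_0:=\frac{\theta w_0}{m}\,\bv_1,\qquad
q_k:=\frac{\theta w_k}{m}\,\bv'_{k+1}\quad(k\geq1).
\]
By item 2, condition \eqref{eq:run} holds with equality. By \eqref{eq:A},
$r_k=Aq_k$ is non-negative, is supported on $V_{k+1}$ and has norm
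$\mu_k\theta w_k$. By \eqref{eq:H}, the right-hand side of \eqref{eq:id1} is
\[
p:=r_k+\Gamma_k(h_k)\bv_{k+1},\qquad\text{and}\qquad
\norm{p}=|f'(\tau_k)|d_{k+1}.
\]
The vector $y_{k+1}:=p+(1+f'(\tau_k))d_{k+1}\bv_{k+1}$ is non-negative, is
supported on $V_{k+1}$ and has norm $d_{k+1}$. By \eqref{eq:der},
$F'(z_k)y_{k+1}=p$. So $z_{k+1}-x_{k+1}=y_{k+1}$, which is item 1 for $k+1$.

Suppose now that $\tau_{k+1}<\bar t$. We have $z_{k+1}-x_k=h_k\bu_k+y_{k+1}$. A
list in the expansion \eqref{eq:x3} of $-E(z_{k+1},x_k)$ has at least two
entries in $\{\bu_k\}\cup V_{k+1}$, and the rest in $U_k$. According as it has
no entry, one entry or several entries in $V_{k+1}$, its value is $\bu_{k+1}$ by
rule 2, $-\bv_{k+1}$ by rule 6, or $-\bv_{k+2}$ by rule 5. Together with
\eqref{eq:H}, this shows that
\[
\tilde p:=H_k(z_{k+1}-x_k)+E(z_{k+1},x_k)
\]
is a combination of $-\bu_{k+1}$, $\bv_{k+1}$ and $\bv_{k+2}$ with non-negative
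coefficients whose sum is $w_{k+1}-\theta w_k$. By \eqref{eq:id2} and
\eqref{eq:A},
\[
A^{-1}F(z_{k+1})=q_k+\tilde p/m.
\]
In no coordinate do the two terms have opposite signs. Hence the norm of the sum
is $w_{k+1}/m$, which is item 2 for $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, item iii]
Take the operator \eqref{eq:F} and the run of Proposition~\ref{pr:worst}. The
vectors $h_j\bu_j$ and $y_k$ have pairwise disjoint supports, and
$x_*=\sum_jh_j\bu_j$. So the four estimates \eqref{eq:bounds} are equalities
whenever their terms are defined. This settles the case $\theta<\Theta^*_\rho$.

Let $\theta\geq\Theta^*_\rho$, and suppose first that the recursion never stops.
Then $w_k\not\to0$. By item 1 of Lemma~\ref{lm:scalar}, $w_k\leq f(t_k)+2d_k$
for $k\geq1$, so $d_k\not\to0$. Since $\norm{z_{k+1}-z_k}=s_k\geq d_k$, the run
does not converge.

Suppose now that the recursion stops at the index $K$. Consider the pairs
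$(\zeta\rho,\zeta\theta)$ with $0\leq\zeta\leq1$. By continuity and
monotonicity, those $\zeta$ for which $\tau_0,\dots,\tau_K<\bar t$ form an
interval $[0,\zeta_0)$, with $0<\zeta_0\leq1$. For $\zeta_0$ the recursion stops
at some $j\leq K$. As $\tau_j$ is continuous on $[0,\zeta_0]$, it equals
$\bar t$ at $\zeta_0$. The run of Proposition~\ref{pr:worst} for
$(\zeta_0\rho,\zeta_0\theta)$ starts in $B[0,\rho]$, is also a run with
tolerance $\theta$, and has $\norm{z_j}=\bar t$.

If $\bar t=R$, this run has left the domain. If $\bar t<R$, then
$f'(\bar t)=0$, and \eqref{eq:x1} with rule 3 gives $F'(z_j)\bv_{j+1}=0$. Then
either no step from $z_j$ satisfies \eqref{eq:run}, or the steps which do
contain a whole line and some of them leave the domain. In each case the method
is not well defined.
\end{proof}

\begin{remark}
For $\theta>\Theta^*_\rho$ the failure already occurs in finite dimension. By
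Proposition~\ref{pr:thr} the recursion stops, and the proof gives a finite run
$z_0,\dots,z_j$. Let $P$ be the coordinate projection onto the span of the unit
vectors of index at most $j+1$. The restriction of $PF$ to this span has $f$ as
a majorant. The span contains $z_0,\dots,z_j$ and $\bv_{j+1}$, as well as $q_k$,
$r_k$, $F(z_k)$ and $A^{-1}F(z_k)$ for $k<j$. So the same run fails for the
restricted operator.
\end{remark}

\section{Special cases}\label{sec:special}

We say that a tolerance is \emph{safe} for a class of operators and starting
points if, for all of them, the method is well defined and every infinite run
converges to a zero. We begin with Smale's $\alpha$-theory.

\begin{theorem}\label{th:smale}
Let $b,\gamma>0$ with $b\gamma<3-2\sqrt2$, and let
$0\leq\rho<(1-1/\sqrt2)/\gamma$. Consider all analytic operators $F$ on
$B(x_0,1/\gamma)$ with $F'(x_0)$ non-singular and
\[
\norm{F'(x_0)^{-1}F(x_0)}\leq b,\qquad
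\norm{F'(x_0)^{-1}F^{(n)}(x_0)}\leq n!\,\gamma^{n-1}\quad(n\geq2),
\]
and all $z_0\in B[x_0,\rho]$. A tolerance $\theta$ is safe for this class if and
only if $\theta<\Theta^*_\rho$, where the threshold is that of
\[
f(t)=b-t+\frac{\gamma t^2}{1-\gamma t},\qquad 0\leq t<1/\gamma.
\]
In that case the bounds \eqref{eq:bounds} hold, and they are attained in the
class.
\end{theorem}

\begin{proof}
The function $f$ is a majorant for every operator in the class \cite{FS09}. It
satisfies {\bf p} with $a_n=\gamma^{n-1}$. The operator \eqref{eq:F} belongs to
the class, since $F^{(n)}(0)=-n!\,a_nM_n$. Now apply Theorem~\ref{th:main}.
\end{proof}

The same majorant is used in \cite{FS} for self-concordant functions, so items i
and ii of Theorem~\ref{th:main} enlarge the tolerance there too. We make no
claim of optimality for that smaller class.

Under Kantorovich's hypotheses the criterion takes a simple form. We state it
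for $z_0=x_0$.

\begin{theorem}\label{th:lip}
Let $b,L>0$ with $h:=bL<1/2$, and let $0\leq\theta<1$. Consider all continuously
differentiable operators $F$ on $B(x_0,1/L)$ with $F'(x_0)$ non-singular and
\[
\norm{F'(x_0)^{-1}F(x_0)}\leq b,\qquad
\norm{F'(x_0)^{-1}[F'(y)-F'(x)]}\leq L\norm{y-x},
\]
and take $z_0=x_0$. Let $\sigma_0=1$, $d_0=0$, $w_0=h$ and, as long as
$d_k<\sigma_k$,
\begin{gather*}
\sigma_{k+1}=\frac{\sigma_k^2+1-2h}{2\sigma_k},\qquad h_k=\sigma_k-\sigma_{k+1},\\
d_{k+1}=\frac{\theta w_k+h_kd_k+d_k^2/2}{\sigma_k-d_k},\qquad
w_{k+1}=\theta w_k+\frac{(d_k+h_k+d_{k+1})^2}{2}.
\end{gather*}
The tolerance $\theta$ is safe for this class if and only if, for some $k$,
\begin{equation}\label{eq:yes}
d_k<\sigma_k\qquad\text{and}\qquad w_k<\frac{8(1-2h)(1-\theta)}{(3+\theta)^2}.
\end{equation}
It is not safe if, for some $k$,
\begin{equation}\label{eq:no}
d_k\geq\frac{2(1-\theta)}{3+\theta}\,\sigma_k.
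\end{equation}
In particular, the first of the conditions
\begin{equation}\label{eq:closed}
h<\frac{8(1-\theta)}{(5-\theta)^2},\qquad\qquad
h<\frac{2(1-\theta)}{2+\theta+\theta^2}
\end{equation}
is sufficient and the second is necessary.
\end{theorem}

\begin{proof}
Multiplying the norm of $\X$ by $L$, we may assume that $L=1$. The class then
consists of the operators with majorant $f(t)=h-t+t^2/2$ on $[0,1)$, and the
displayed recursion is \eqref{eq:rec} with $\rho=0$ and $\sigma_k=1-t_k$. By
Theorem~\ref{th:main}, $\theta$ is safe if and only if $(0,\theta)$ is
admissible. Admissibility clearly implies \eqref{eq:yes} for large $k$.

Put $\Delta:=\sqrt{1-2h}$ and $\xi:=2(1-\theta)/(3+\theta)<1$. The sequence
$\sigma_k$ decreases to $\Delta$. If $d_k<\sigma_k$, then item 1 of
Lemma~\ref{lm:scalar}, or direct inspection for $k=0$, gives
\begin{equation}\label{eq:wlow}
w_k\geq f(\tau_k)+2\sigma_kd_k=\frac{(\sigma_k+d_k)^2-\Delta^2}{2}.
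\end{equation}

Assume \eqref{eq:yes}, and define $D>0$ by $w_k=\Delta D+D^2/2$. The bound on
$w_k$ says exactly that $D<\xi\Delta$. By \eqref{eq:wlow},
$\sigma_k+d_k\leq\Delta+D$, so $d_k+h_k\leq D$. Hence
\[
d_{k+1}\leq\frac{\theta(\Delta D+D^2/2)+D^2/2}{\Delta-D}\leq D<\sigma_{k+1},
\]
and
\[
w_{k+1}\leq\theta w_k+2D^2=\left(\theta+\frac{4D}{2\Delta+D}\right)w_k.
\]
The factor in parentheses increases with $D$ and equals $1$ at $D=\xi\Delta$. By
induction, \eqref{eq:yes} holds for all later indices and $w_k$ decreases
geometrically. So $(0,\theta)$ is admissible.

Assume \eqref{eq:no}, and suppose that the recursion never stops. By
\eqref{eq:wlow}, $w_k\geq\sigma_kd_k+d_k^2/2$. Therefore
\[
d_{k+1}\geq d_k\,\frac{\theta\sigma_k+(1+\theta)d_k/2}{\sigma_k-d_k}\geq d_k.
\]
Thus \eqref{eq:no} holds for all later indices, $d_k\not\to0$, and $(0,\theta)$
is not admissible.

The conditions \eqref{eq:closed} are \eqref{eq:yes} for $k=0$ and the negation
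of \eqref{eq:no} for $k=1$.
\end{proof}

By \eqref{eq:closed}, $\Theta^*_0=1-2h+O(h^2)$ as $h\to0$, while
$\Theta_0=1-2\sqrt{2h}+O(h)$. The following table compares the values of $h$
allowed for a given tolerance.

\begin{center}
\begin{tabular}{lccc}
\hline
 & $\theta=0.1$ & $\theta=0.5$ & $\theta=0.9$\\
\hline
largest $h$ allowed in \cite{FS} & $0.3347$ & $0.0556$ & $0.0014$\\
$\theta$ is safe for $h=$ & $0.48$ & $0.25$ & $0.047$\\
$\theta$ is not safe for $h=$ & $0.49$ & $0.26$ & $0.054$\\
\hline
\end{tabular}
\end{center}

The first row is $(1-\theta)^2/(2(1+\theta)^2)$, rounded. The second comes from
\eqref{eq:yes} with $k=3,2,0$, and the third from \eqref{eq:no} with $k=4,3,1$.

Finally, we let the majorant approach the critical case $\beta=0$. There the
tolerance of \cite{FS} satisfies $\Theta_0\leq\kappa_0\leq\beta/t_*$. The exact
tolerance is much larger, and its leading term does not depend on the shape of
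the majorant.

\begin{theorem}\label{th:asy}
Let $\psi(t)=\sum_{n\geq2}a_nt^n$ converge on $[0,R)$, with all $a_n\geq0$, and
let $\psi'(\bar t)=1$ for some $\bar t<R$. For small $\beta>0$ put
$f(t)=\bar t-\psi(\bar t)-\beta-t+\psi(t)$, so that $\min f=-\beta$. Then
\[
\lim_{\beta\to0}\ \Theta^*_0\,\bigl(\log_2(1/\beta)\bigr)^2=\frac{\pi^2}{2}.
\]
\end{theorem}

This applies to Theorem~\ref{th:smale} as $b\gamma\to3-2\sqrt2$. It also applies
to Theorem~\ref{th:lip} as $h\to1/2$, because $\Theta^*_0$ depends only on the
restriction of $f$ to $[0,\bar t)$.

\begin{proof}
Let $N:=\lfloor\frac12\log_2(1/\beta)\rfloor$, fix $a>0$, and take $\rho=0$ and
$\theta=a/N^2$. It suffices to show that, for small $\beta$, this pair is
admissible if $a<\pi^2/8$ and is not admissible if $a>\pi^2/8$. The positive
constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $\psi$.
Put
\[
\ell:=f''(\bar t),\qquad \sigma_k:=\bar t-t_k,\qquad
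\epsilon_k:=d_k/\sigma_k,\qquad \eta_k:=2^{-k}+4^{k-N}.
\]
The recursion stops exactly when $\epsilon_k\geq1$.

\emph{Step 1: the exact iterates.} For $t=\bar t-\sigma\in[0,\bar t)$ we have
$f''(t)=\ell+O(\sigma)$. The three functions
\[
\frac{|f'(t)|}{\ell\sigma},\qquad \frac{2(f(t)+\beta)}{\ell\sigma^2},\qquad
\frac{2e_f(\bar t,t)}{\ell\sigma^2}
\]
are independent of $\beta$, positive, continuous and equal to $1+O(\sigma)$. So
each of them is $e^{O(\sigma)}$. In particular
$c\sqrt\beta\leq\bar t-t_*\leq C\sqrt\beta$, and Proposition~\ref{pr:K} gives
$\sigma_k\leq C(2^{-k}+\sqrt\beta)$. Next,
\[
\sigma_{k+1}=\frac{e_f(\bar t,t_k)+\beta}{|f'(t_k)|}
=\frac{\sigma_k}{2}\left(1+\frac{2\beta}{\ell\sigma_k^2}\right)e^{O(\sigma_k)}.
\]
Hence $\sigma_{k+1}\geq c\sigma_k$ for all $k$. Since
$\sum_{k\leq N}\sigma_k\leq C$, we also get $\sigma_k\geq c2^{-k}$ for
$k\leq N$. Consequently, for $k\leq N$,
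\[
\sigma_k+\beta/\sigma_k^2=O(\eta_k),\qquad
\sigma_{k+1}=\tfrac12\sigma_ke^{O(\eta_k)},\qquad
h_k=\tfrac12\sigma_k(1+O(\eta_k)).
\]

\emph{Step 2: the recursion for $\epsilon_k$.} Let $k\leq N$ and
$\epsilon:=\epsilon_k<1$. By Step 1, \eqref{eq:Gamma} and item 1 of
Lemma~\ref{lm:scalar},
\begin{align*}
\sigma_{k+1}|f'(\tau_k)|&=\tfrac12\ell\sigma_k^2(1-\epsilon)e^{O(\eta_k)},\\
\Gamma_k(h_k)&=\tfrac12\ell\sigma_k^2(\epsilon+\epsilon^2)(1+O(\eta_k)),\\
w_k&=\tfrac12\ell\sigma_k^2\left[(1-\epsilon)^2+8\epsilon+O(\eta_k)\right].
\end{align*}
Therefore
\begin{equation}\label{eq:ric}
\epsilon_{k+1}=(1+O(\eta_k))\left[\epsilon_k+
\frac{2\epsilon_k^2+\theta(1+6\epsilon_k+\epsilon_k^2)}{1-\epsilon_k}\right],
\qquad k\leq N.
\end{equation}
For any $k$ with $\epsilon_k\leq1/2$, the same sources give
$\Gamma_k(h_k)\leq C\sigma_k^2\epsilon_k$,
$\sigma_{k+1}|f'(\tau_k)|\geq c\sigma_k^2$ and $f(t_k)\leq C\sigma_k^2$, and
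\begin{equation}\label{eq:crude}
w_k\leq f(t_k)+C\sigma_k^2\epsilon_k,\qquad
\epsilon_{k+1}\leq C(\theta+\epsilon_k).
\end{equation}
Put $\omega:=\sqrt{\theta/2}$, so that $2\omega N=\sqrt{2a}$. Below,
$\delta\in(0,1/2)$ and the integer $K$ are chosen first, and then $\beta\to0$.

\emph{Step 3: the case $a<\pi^2/8$.} Fix $\bar\phi\in(\sqrt{2a},\pi/2)$ and let
$\phi_k:=\arctan(\epsilon_k/\omega)$. If $k\leq N$ and $\epsilon_k\leq\delta$,
then \eqref{eq:ric} gives
\[
\epsilon_{k+1}\leq(1+C\eta_k)\left[\epsilon_k+2(1+C\delta)(\omega^2+\epsilon_k^2)\right].
\]
Since $\arctan$ is concave on $[0,\infty)$ and vanishes at $0$, it follows that
\[
\phi_{k+1}\leq(1+C\eta_k)\left[\phi_k+2\omega(1+C\delta)\right].
\]
For $j<k\leq N-K$ we have $\sum_{i=j}^{k-1}\eta_i\leq2^{1-j}+4^{-K}$. Also
$\phi_0=0$. So, if $k\leq N-K$ and $\epsilon_j\leq\delta$ for all $j<k$,
\[
\phi_k\leq2\omega(1+C\delta)\sum_{j<k}e^{C(2^{1-j}+4^{-K})}
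\leq\sqrt{2a}\,(1+C\delta)\left(\frac{CK}{N}+e^{C2^{-K}}\right).
\]
Choose $\delta$ and $K$ so that the right-hand side is below $\bar\phi$ for
large $N$. Once $\omega\tan\bar\phi\leq\delta$, induction gives
$\epsilon_k\leq\omega\tan\bar\phi$ for all $k\leq N-K$.

Now fix an integer $J\geq0$ and let $n:=N+J$. Applying \eqref{eq:crude} $K+J$
times, we see that for small $\beta$ the recursion has not stopped by the index
$n$, and that $\epsilon_n\to0$ as $\beta\to0$. We have $\sigma_n\leq C\sqrt\beta$
and $f(t_n)\leq|f'(t_n)|(t_*-t_n)\leq C2^{-J}\beta$. Hence
\[
w_n\leq C\beta(2^{-J}+\epsilon_n),\qquad \tau_n\leq t_*+C\sqrt\beta\,\epsilon_n.
\]
In Lemma~\ref{lm:test} take $\lambda=(t_*+\bar t)/2$, so that
$\lambda-t_*\geq c\sqrt\beta$ and $\chi\leq C/\sqrt\beta$. Then \eqref{eq:test}
holds at the index $n$, provided $J$ is large and then $\beta$ is small. So the
pair is admissible.

\emph{Step 4: the case $a>\pi^2/8$.} Choose $\delta$ so that
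\[
\Lambda:=\frac{\pi}{\sqrt{8a}}\,\frac{(1+3\delta)^2}{1-\delta}<1.
\]
Suppose that the recursion never stops. For $K$ large and $K\leq k\leq N-K$,
\eqref{eq:ric} gives
\[
\epsilon_{k+1}\geq(1-C\eta_k)(\epsilon_k+\theta+2\epsilon_k^2),
\]
where the factors $1-C\eta_k$ are positive and
$P_k:=\prod_{j=K}^{k-1}(1-C\eta_j)\geq1-\delta$. Define
\[
y_K:=0,\qquad y_{k+1}:=y_k+2(1-\delta)(\omega^2+y_k^2).
\]
By induction $\epsilon_k\geq P_ky_k$. Hence $y_k<2$ for $K\leq k\leq N-K$.

On the other hand, let $\beta$ be so small that $\omega\leq\delta$. While
$y_k\leq\delta$ we have $\omega^2+y_{k+1}^2\leq(1+3\delta)^2(\omega^2+y_k^2)$.
So each such step increases $\arctan(y_k/\omega)$ by at least
$2\omega(1-\delta)/(1+3\delta)^2$. Thus $y_k$ exceeds $\delta$ after at most
$\Lambda N+1$ steps. Each later step adds at least $\delta^2$, so $y_k$ exceeds
$2$ after at most $\Lambda N+2+2/\delta^2$ steps in all. For large $N$ this is
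less than $N-2K$, a contradiction. So the pair is not admissible.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG}
I.~K. Argyros and S.~George.
\newblock Expanding the applicability of inexact Newton methods using restricted
convergence domains.
\newblock {\em Appl. Math. (Warsaw)}, 44(1):123--133, 2017.

\bibitem{AHM}
I.~K. Argyros, S.~Hilout, and \'A.~A. Magre\~n\'an.
\newblock Robust semi-local convergence analysis for inexact Newton method.
\newblock {\em Appl. Math. Comput.}, 227:741--754, 2014.

\bibitem{AR}
I.~K. Argyros and H.~Ren.
\newblock Kantorovich-type semilocal convergence analysis for inexact Newton
methods.
\newblock {\em J. Comput. Appl. Math.}, 235(9):2993--3005, 2011.

\bibitem{DES}
R.~S. Dembo, S.~C. Eisenstat, and T.~Steihaug.
\newblock Inexact Newton methods.
\newblock {\em SIAM J. Numer. Anal.}, 19(2):400--408, 1982.

\bibitem{EKL}
J.~Esparza, S.~Kiefer, and M.~Luttenberger.
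\newblock Newtonian program analysis.
\newblock {\em J. ACM}, 57(6), Article 33, 2010.

\bibitem{ELS}
J.~Esparza, M.~Luttenberger, and M.~Schlund.
\newblock A brief history of Strahler numbers.
\newblock In {\em Language and Automata Theory and Applications (LATA 2014)},
pages 1--13. Springer, 2014.

\bibitem{FS09}
O.~P. Ferreira and B.~F. Svaiter.
\newblock Kantorovich's majorants principle for Newton's method.
\newblock {\em Comput. Optim. Appl.}, 42(2):213--229, 2009.

\bibitem{FS}
O.~P. Ferreira and B.~F. Svaiter.
\newblock A robust Kantorovich's theorem on the inexact Newton method with
relative residual error tolerance.
\newblock {\em J. Complexity}, 28(3):346--363, 2012.
\newblock Results are numbered here as in arXiv:1110.3430.

\bibitem{GT}
W.~B. Gragg and R.~A. Tapia.
\newblock Optimal error bounds for the Newton--Kantorovich theorem.
\newblock {\em SIAM J. Numer. Anal.}, 11:10--13, 1974.

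\bibitem{Guo}
X.~Guo.
\newblock On semilocal convergence of inexact Newton methods.
\newblock {\em J. Comput. Math.}, 25(2):231--242, 2007.

\bibitem{KA}
L.~V. Kantorovich and G.~P. Akilov.
\newblock {\em Functional analysis in normed spaces}.
\newblock Macmillan, New York, 1964.

\bibitem{Lancaster}
P.~Lancaster.
\newblock Error analysis for the Newton--Raphson method.
\newblock {\em Numer. Math.}, 9:55--68, 1966.

\bibitem{Moret}
I.~Moret.
\newblock A Kantorovich-type theorem for inexact Newton methods.
\newblock {\em Numer. Funct. Anal. Optim.}, 10(3-4):351--365, 1989.

\bibitem{RGN}
E.~Ramos, M.~Gameiro, and V.~Nolasco.
\newblock On the feasibility and convergence of the inexact Newton method under
minor conditions on the error terms.
\newblock arXiv:2005.07838, 2020.

\bibitem{ShenLi}
W.~Shen and C.~Li.
\newblock Kantorovich-type convergence criterion for inexact Newton methods.
\newblock {\em Appl. Numer. Math.}, 59(7):1599--1611, 2009.

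\bibitem{Smale}
S.~Smale.
\newblock Newton's method estimates from data at one point.
\newblock In {\em The merging of disciplines: new directions in pure, applied,
and computational mathematics}, pages 185--196. Springer, New York, 1986.

\end{thebibliography}

\end{document}
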